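\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Rm}{\mathcal R_p^*}
\newcommand{\Rs}{\mathcal R_p^S}
\newcommand{\aT}{a_{\mathrm{TAP}}}

\title{Exact Minimaxity of the Spherical Posterior Mean and\\ Least Favorable Priors in Random Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the uniform prior on the sphere of radius $\sqrt p$ is the hardest prior on the ball that it bounds, for linear regression with Gaussian design, squared-error loss, and $n/p\to\alpha$. If $\alpha<\alpha_c\approx0.9309$, the answer is yes at every noise level: the spherical posterior mean is exactly minimax for all large $p$. For $\alpha\ge1$ it fails below an explicit noise level. For $\alpha_c<\alpha<1$ the transition is re-entrant, and minimaxity fails only in a window of intermediate noise. For almost every aspect ratio and noise level, we determine the exact number of spheres that carry the least favorable prior, their limiting radii, and the exponential rates of their weights. At every temperature, the minimax risk exceeds the spherical Bayes risk by at most $e^{-cp}$, and we find the exact exponent almost everywhere. In the one-sphere phase, the global TAP maximizer attains the minimax risk, which is of order $p$, up to an additive $O(p^{-1})$. Optimally tuned ridge regression misses it by a constant.
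\end{abstract}

\section{Introduction}

The uniform law on a sphere is the standard prior for a signal of known energy and unknown direction. In a random linear model, its posterior is described by the Thouless--Anderson--Palmer (TAP) functional. Qiu and Sen proved the TAP formula at high noise \cite{QS}, and Yu and Liu proved it at every noise level \cite{YL}. Liu and Yu then showed that the TAP optimum is within $O_P(1)$ of the log-partition function. They also showed that the posterior mean, the TAP maximizers, and the ridge estimator lie within distance $O_P(1)$ of one another \cite{LY}.

These results assume that the signal lies on the sphere. Often only an upper bound on its energy is known. A longer signal should be harder to estimate, so one expects the spherical model to be the worst case and its posterior mean to be safe inside the ball. We ask whether this is true. The comparison with ridge regression does not settle the matter. When the signal is short, the spherical posterior still has to fill the sphere, and it does so by fitting noise.

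The closest earlier work is by Dicker \cite{Dicker}. He showed that the spherical posterior mean is minimax over the sphere, and that ridge regression is asymptotically minimax over the sphere and over the ball. For $\alpha\ne1$, his bounds place the two unnormalized minimax risks within $O(1)$ of each other. They do not identify the minimax estimator or the least favorable prior on the ball. For general random designs, the minimax risk is known exactly without a constraint \cite{Mourtada}, and up to constant factors under elliptical constraints \cite{PWX}.

More is known for the identity design, which is the bounded normal mean problem \cite{Bickel,CS}. There the least favorable prior is carried by finitely many spheres, and the boundary sphere suffices for small radii \cite{Berry}. With unit noise it suffices up to radius $\sqrt p$, and the large-dimensional threshold is about $1.151\sqrt p$ \cite{MP,DAPS}. Dytso et al.\ found the corresponding threshold for channel capacity \cite{DAPS}. Barletta and Dytso recently gave lower bounds on the number of spheres in the least favorable prior \cite{BD}. The one-sphere criteria rest on sign-change arguments for the scalar statistic $\|Y\|$, which reduce the problem to comparing the center with the boundary. Regression has no such scalar statistic.

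\subsection{Problem setup and notation}

We observe $(X,Y)$, where
\[
Y=X\beta+W,\qquad \|\beta\|^2\le p .
\]
The matrix $X\in\mathbb R^{n\times p}$ has i.i.d.\ $N(0,1/n)$ entries, and $W\sim N(0,\Delta I_n)$ is independent of $X$. The noise level $\Delta>0$ is fixed and $\alpha_p:=n/p\to\alpha\in(0,\infty)$. Constants $c,C>0$ do not depend on $p$ and may differ between occurrences. Inequalities involving them are asserted for all large $p$.

The minimax risk is
\[
\Rm:=\inf_a\sup_{\|\beta\|^2\le p}\EE\|a(X,Y)-\beta\|^2 .
\]
A prior on the ball is \emph{least favorable} if its Bayes risk equals $\Rm$. For $s\in[0,1]$, let $\pi_s$ be the uniform law on the sphere of radius $\sqrt{ps}$, and set
\[
Z_s:=\int e^{-\|Y-Xb\|^2/(2\Delta)}\,d\pi_s(b),\qquad
m_s:=\frac1{Z_s}\int b\,e^{-\|Y-Xb\|^2/(2\Delta)}\,d\pi_s(b).
\]
Thus $m_1$ is the spherical posterior mean of \cite{LY}. We write $\Rs$ for its Bayes risk under $\pi_1$. Let $\aT$ be any measurable choice of global maximizer, over $\|a\|^2<p$, of
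\[
f_{\mathrm{TAP}}(a):=-\frac{\|Y-Xa\|^2}{2\Delta p}
-\frac{\alpha_p}2\log\Bigl(1+\frac{1-\|a\|^2/p}{\alpha_p\Delta}\Bigr)
+\frac12\log\Bigl(1-\frac{\|a\|^2}p\Bigr).
\]
With $S:=X^\top X$, the ridge estimator with penalty $\lambda$ is $a_\lambda:=(S+\lambda)^{-1}X^\top Y$.

Let $\mu$ be the Marchenko--Pastur limit of the spectrum of $S$. Its support has minimum $x_-:=(1-\alpha^{-1/2})_+^2$. For $\lambda>-x_-$, the transform $G(\lambda):=\int(x+\lambda)^{-1}d\mu(x)$ satisfies \cite{BS}
\begin{equation}\label{eq:MP}
\frac1G=\lambda+\frac{\alpha}{\alpha+G}.
\end{equation}
Put $E:=\Delta G(\Delta)$ and $q:=1-E$. By \eqref{eq:MP},
\begin{equation}\label{eq:E}
\Delta=\frac{E(\alpha-q)}{\alpha q}.
\end{equation}
In particular $q<\alpha$, and $\Delta\mapsto E$ is an increasing bijection from $(0,\infty)$ onto $((1-\alpha)_+,1)$.

For $\rho\in[0,1]$, define
\[
\sigma(\lambda,\rho):=\int\Bigl\{\frac{x(\rho x+\Delta)}{(x+\lambda)^2}+\frac{\Delta}{x+\lambda}\Bigr\}d\mu(x).
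\]
This function decreases strictly from $\infty$ to $0$ as $\lambda$ runs over $(-x_-,\infty)$. For $s>0$, let $\lambda(s,\rho)$ solve $\sigma(\lambda,\rho)=s$. It is smooth, strictly decreasing in $s$, and strictly increasing in $\rho$, and $\lambda(s,s)=\Delta/s$. We will see that it is the effective ridge penalty of $m_s$ when $\|\beta\|^2=p\rho$.

\subsection{Contributions and main results}

We answer the question in three parts.
\begin{itemize}
\item \emph{A phase diagram for exact minimaxity.} Away from explicit boundary curves, we decide whether $\pi_1$ is least favorable. When it is, the conclusion holds at finite $p$ with no error term.
\item \emph{The least favorable prior at all temperatures.} An explicit recursion gives the number of spheres and their limiting radii. The $O(1)$ bound on $\Rm-\Rs$ from \cite{Dicker} becomes an exponentially small bound with an exact rate.
\item \emph{A separation of TAP from ridge regression.} In the one-sphere phase, the excess worst-case risk of the TAP maximizer is smaller than that of ridge regression by a factor of order at least $p$.
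\end{itemize}

The proofs use two devices from \cite{LY,YL}: writing the spherical posterior as a Gaussian law conditioned on its radius (see also \cite{KW}), and dominating the TAP functional by a ridge functional. We apply both with a data-dependent penalty. The limiting radii come from a large deviation principle for the unknown prior, combined with a monotonicity argument of the kind used in comparative statics \cite{Topkis}. This locates the support only up to shrinking clusters. To show that each cluster is a single sphere, we use Gaussian isoperimetry to exclude local minima of the risk inside a cluster.

To state the phase diagram, let $w_0\approx0.7549$ be the real root of $w^3+w^2=1$, and define
\[
A(w):=\frac{w^2(2w^2-1)}{w^3+w^2-1},\qquad
\alpha_c:=\min_{w_0<w\le1}A(w)\approx0.9309,\qquad
\Psi(w):=\frac{w^2}{1-w}-\frac{w(1-w)}{\alpha-w}.
\]
For $\alpha>\alpha_c$, put
\[
\mathcal W:=\{w\in(w_0,1):A(w)<\alpha\},\qquad
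E_-:=\inf_{w\in\mathcal W}\frac1{\Psi(w)},\qquad
E_+:=\sup_{w\in\mathcal W}(1-w^2).
\]
Let $\Delta_\pm$ correspond to $E_\pm$ through \eqref{eq:E}.

\begin{thm}[Exact minimaxity of the spherical posterior mean]\label{thm:phase}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $\alpha<\alpha_c$, or that $\alpha>\alpha_c$ and $\Delta\notin[\Delta_-,\Delta_+]$. Then, for all large $p$, the prior $\pi_1$ is least favorable, $m_1$ is the unique minimax estimator, and $\Rm=\Rs$.
\item[(ii)] Suppose that $\alpha>\alpha_c$ and $\Delta\in(\Delta_-,\Delta_+)$. Then the worst-case risk of $m_1$ is at least $(1+c)\Rm$.
\end{enumerate}
Moreover, $0<\Delta_-<\Delta_+<\infty$ if $\alpha_c<\alpha<1$, and $0=\Delta_-<\Delta_+<\infty$ if $\alpha\ge1$.
\end{thm}

For example, at $\alpha=0.95$ the window in (ii) is approximately $(0.007,0.086)$. As $\alpha\to\infty$, we have $\Delta_+^{-1/2}\to w_0^{-1/2}\approx1.151$, the constant for the identity design.

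The second result covers both sides of the transition. For $0\le\rho<1$, define
\begin{equation}\label{eq:g}
z:=\sqrt{q(1-\rho)},\qquad k:=\frac{q+z}{1+z},\qquad
g(\rho):=\rho+\frac{Ez}{q}\Bigl(1+k+\frac{k(1-k)}{\alpha-k}\Bigr),
\end{equation}
with $g(\rho):=\infty$ if $k\ge\alpha$. Starting from $\rho_0:=1$, set
\begin{equation}\label{eq:rec}
\rho_{j+1}:=\max\{\rho\in[0,1):g(\rho)\le\rho_j\},
\end{equation}
and stop when the set is empty. The map $g$ is continuous into $(0,\infty]$, and $g(\rho)\ge\rho+Ez/q=1+z(E-z)/q$. Hence $g(\rho)\le1$ forces $z\ge E$. It follows that the maximum is attained, that $g(\rho_{j+1})=\rho_j$, and that $\rho_j-\rho_{j+1}\ge E^2/q$. The recursion therefore ends at some $\rho_N$ with $N\ge0$.

Call $(\alpha,\Delta)$ \emph{regular} if $\rho_j>0$ and $g'(\rho_j)>0$ for $1\le j\le N$. Define
\[
d_j:=\int_{\rho_j}^{\rho_{j-1}}\Bigl(\frac1{2s}-\frac{\lambda(s,\rho_j)}{2\Delta}\Bigr)ds ,
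\]
which is positive because $\lambda(s,\rho_j)<\lambda(s,s)$ for $s>\rho_j$.

\begin{thm}[The least favorable prior]\label{thm:prior}
For every $(\alpha,\Delta)$,
\begin{equation}\label{eq:gap}
0\le\Rm-\Rs\le e^{-cp}.
\end{equation}
Lebesgue-almost every $(\alpha,\Delta)$ is regular. At a regular pair, for all large $p$, the unique least favorable prior is a mixture of exactly $N+1$ spherical priors, $\sum_{j=0}^N\omega_{j,p}\pi_{\rho_{j,p}}$, where
\[
\rho_{0,p}=1,\qquad \rho_{j,p}\to\rho_j,\qquad -\frac1p\log\omega_{j,p}\to d_1+\dots+d_j .
\]
If in addition $N\ge1$, then
\begin{equation}\label{eq:exponent}
\Rm-\Rs=\exp\{-pd_1+o(p)\}.
\end{equation}
\end{thm}

Thus the inner spheres have exponentially small weight and barely change the Bayes risk. By Theorem~\ref{thm:phase}(ii), deleting them nevertheless raises the worst-case risk of the posterior mean by a constant factor.

The last result compares the two approximations to $m_1$ studied in \cite{LY}. The penalty $\Delta$ is the optimal deterministic ridge penalty on the sphere \cite[Proposition~1]{Dicker}.

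\begin{thm}[Near-exact minimaxity of the TAP maximizer]\label{thm:tap}
For every $(\alpha,\Delta)$,
\[
\sup_{\|\beta\|^2\le p}\EE\|a_\Delta-\beta\|^2\ge\Rm+c .
\]
Under the hypothesis of Theorem~\ref{thm:phase}(i),
\[
\sup_{\|\beta\|^2\le p}\EE\|\aT-\beta\|^2\le\Rm+\frac Cp .
\]
\end{thm}

\subsection{Future directions}

We do not treat the boundary curves in Theorem~\ref{thm:phase}, and at irregular pairs we do not count the spheres. These cases call for a finite-size analysis of how a sphere is born. Our thresholds on $p$ depend on $(\alpha,\Delta)$, so the regime $\Delta\to0$ with $p$ is also open.

Rotational invariance of the design is what makes the least favorable prior a mixture of spherical priors. For other i.i.d.\ designs, it would be interesting to know whether $\Rm-\Rs$ is still exponentially small.

\section{Exact Minimaxity of the Spherical Posterior Mean}

This section computes the risk of $m_s$ at every signal length and deduces Theorem~\ref{thm:phase}.

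Fix $u\in\mathbb R^p$ with $\|u\|^2=p$. For $t\in[0,1]$, put $Y_t:=tXu+W$ and
\[
R(a,t):=\EE\|a(X,Y_t)-tu\|^2 .
\]
The normalized energy of the signal is then $\rho=t^2$. Statistics are evaluated at $(X,Y_t)$, and we write $\EE_t$ to indicate the value of $t$.

An estimator is \emph{equivariant} if $a(XO,Y)=O^\top a(X,Y)$ for all orthogonal $O$. The estimators $m_s$ and $a_\lambda$ are equivariant. The risk of an equivariant estimator depends only on $\|\beta\|$, as does the law of any invariant statistic. We may therefore replace $\beta=tu$ by $\beta\sim\pi_{t^2}$, which gives
\begin{equation}\label{eq:pyth}
R(a,t)=R(m_{t^2},t)+\EE_t\|a-m_{t^2}\|^2\qquad\text{for equivariant }a .
\end{equation}

\begin{lem}\label{lem:decision}
There is a unique least favorable prior. It has the form $\int\pi_s\,\nu_p(ds)$ for a probability measure $\nu_p$ on $[0,1]$. Its posterior mean $m_*$ is the unique minimax estimator up to null sets, and $R(m_*,t)=\Rm$ whenever $t^2\in\supp\nu_p$.
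\end{lem}

Appendix~\ref{app:aux} derives this from the classical minimax theorem.

\subsection{The Spherical Posterior at a Mismatched Radius}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $e^{-cp}$. We write $U_p\simeq U$ if, for every $\varepsilon>0$, w.o.p.\ $|U_p-U|\le\varepsilon$ simultaneously over the stated range of parameters. Define
\begin{gather*}
r(s,\rho):=\int\frac{\rho\lambda^2+\Delta x}{(x+\lambda)^2}\,d\mu(x)\Big|_{\lambda=\lambda(s,\rho)},\qquad
\ell(s,\rho):=\int_s^1\Bigl(\frac1{2v}-\frac{\lambda(v,\rho)}{2\Delta}\Bigr)dv,\\
\hat\sigma(\lambda,t):=\frac1p\bigl\{\|a_\lambda\|^2+\Delta\Tr(S+\lambda)^{-1}\bigr\}.
\end{gather*}

\begin{lem}[Mismatched spherical posteriors]\label{lem:mismatch}
Fix $\delta>0$ and a compact interval $\Lambda\subset(-x_-,\infty)$. The following hold uniformly in $t\in[0,1]$.
\begin{enumerate}
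\item[(a)] For $\lambda\in\Lambda$, we have $\hat\sigma(\lambda,t)\simeq\sigma(\lambda,t^2)$. Also, w.o.p., $c\le-\partial_\lambda\hat\sigma\le C$ and $\|\partial_\lambda a_\lambda\|\le C\sqrt p$.
\item[(b)] For $s\in[\delta,1]$, w.o.p.\ the equation $\hat\sigma(\lambda,t)=s$ has a solution $\hat\lambda\simeq\lambda(s,t^2)$ with $\|m_s-a_{\hat\lambda}\|\le Cp^{-1/2}$. The first and second derivatives of $m_s(X,Y_t)$ in $(s,t)$ have norm at most $C\sqrt p$, w.o.p. Moreover,
\begin{equation}\label{eq:overlap}
\frac1p\langle Su,m_s\rangle\simeq t\int\frac{x^2}{x+\lambda(s,t^2)}\,d\mu(x).
\end{equation}
\item[(c)] The functions $r$ and $\ell$ extend continuously to $[0,1]^2$, with $r(0,\rho)=\rho$. For $s\in[0,1]$,
\[
\frac1p\|m_s-tu\|^2\simeq r(s,t^2),\qquad \frac1p\log\frac{Z_s}{Z_1}\simeq\ell(s,t^2).
\]
\item[(d)] Uniformly for $s\in[\delta,1]$, the function $p^{-1}R(m_s,t)$ and its first $t$-derivative converge to $r(s,t^2)$ and its $t$-derivative. Also $|\partial_t^2R(m_s,t)|\le Cp$.
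\end{enumerate}
\end{lem}

Appendix~\ref{app:cond} contains the proof. The next lemma explains the map $g$: for a signal of energy $\rho$, it is the assumed energy at which the risk climbs back to $E$.

\begin{lem}\label{lem:g}
\leavevmode
\begin{enumerate}
\item[(a)] We have $r(1,1)=E$, $\partial_\rho r(1,1)>0$, and $r(\rho,\rho)<E$ for $\rho<1$.
\item[(b)] Let $0\le\rho<1$ and $s\ge\rho$. Then $r(s,\rho)-E$ has the sign of $s-g(\rho)$. If $g(\rho)<\infty$, then $\partial_sr(g(\rho),\rho)>0$. If $0<s<g(\rho)$, then $\lambda(s,\rho)>0$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $r(0,0)=0$. For $\rho>0$, the identity $\lambda(\rho,\rho)=\Delta/\rho$ gives $r(\rho,\rho)=\Delta G(\Delta/\rho)$, which increases strictly to $E$. The $\lambda$-derivative of the integrand defining $r$ is $2x(\rho\lambda-\Delta)/(x+\lambda)^3$. It vanishes at $(\lambda,\rho)=(\Delta,1)$, so $\partial_\rho r(1,1)=\int\Delta^2(x+\Delta)^{-2}d\mu>0$. This proves (a).

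For (b), use the variable
\[
\kappa:=\int\frac{x}{x+\lambda}\,d\mu(x)=1-\lambda G=\frac{\alpha G}{\alpha+G}.
\]
Differentiating \eqref{eq:MP} gives
\[
\int\frac{d\mu}{(x+\lambda)^2}=\frac{G^2}{1-\kappa^2/\alpha},\qquad
\int\frac{x\,d\mu}{(x+\lambda)^2}=-\frac{d\kappa}{d\lambda}=\frac{\kappa^2}{1-\kappa^2/\alpha}.
\]
As $\lambda\downarrow-x_-$, the function $G$ diverges if $\alpha\le1$, and the second integral diverges if $\alpha>1$. Hence $s\mapsto\kappa$ is an increasing diffeomorphism from $(0,\infty)$ onto $(0,\min\{\alpha,\sqrt\alpha\})$. In this variable,
\begin{equation}\label{eq:rs}
r=\frac{\rho(1-\kappa)^2+\Delta\kappa^2}{1-\kappa^2/\alpha},\qquad
s=r+\rho(2\kappa-1)+\frac{\alpha\Delta\kappa}{\alpha-\kappa}.
\end{equation}
By \eqref{eq:E}, $\Delta+E/\alpha=E/q$. Therefore
\[
(1-\kappa^2/\alpha)(r-E)=Q(\kappa):=\rho(1-\kappa)^2+E\kappa^2/q-E .
\]
The quantities in \eqref{eq:g} satisfy $\rho=1-z^2/q$, $1-k=E/(1+z)$, and $k-q=z(1-k)$. Substitution gives $Q(k)=0$. Since $Q(q)=-E^2(1-\rho)<0$ and $k>q$, this is the larger root of $Q$, and it is simple. By (a), $Q(\kappa)<0$ at $s=\rho$, where we take $\kappa=0$ if $\rho=0$. So for $s\ge\rho$ the sign of $r-E$ is that of $\kappa-k$.

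Note that $k\le\sqrt q<\min\{1,\sqrt\alpha\}$. If $k\ge\alpha$, then $\kappa<k$ for every $s$. Otherwise $\kappa=k$ is attained, and \eqref{eq:rs} and \eqref{eq:E} show that it is attained at
\[
s=\rho+\Bigl\{E-2\rho(1-k)+\frac{Ek}q\Bigr\}+\frac{Ez}{q}\,\frac{k(1-k)}{\alpha-k}.
\]
The expression in braces equals $Ez(1+k)/q$, so $s=g(\rho)$. Simplicity of the root gives $\partial_sr>0$ there. Finally, $s<g(\rho)$ implies $\kappa<1$, and hence $\lambda=(1-\kappa)/G>0$.
\end{proof}

As in \cite{Dicker}, the ridge risk $R(a_\Delta,t)=\EE\Tr\{(t^2\Delta^2+\Delta S)(S+\Delta)^{-2}\}$ is largest at $t=1$, where it equals $pE+o(p)$. Also $\Rm\ge\Rs=pE+o(p)$. Thus
\begin{equation}\label{eq:first}
\Rm/p\to E .
\end{equation}
Lemmas~\ref{lem:mismatch}(d) and \ref{lem:g}(a) also provide $t_0<1$ such that
\begin{equation}\label{eq:slope}
\partial_tR(m_1,t)\ge cp,\qquad R(m_1,t)\le\Rs-cp(1-t^2),\qquad t_0\le t\le1 .
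\end{equation}

\subsection{The Phase Diagram}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
We first determine when $g$ reaches the level one. Since $1-\rho=z^2/q$ and $z=E/(1-k)-1$, definition \eqref{eq:g} gives
\[
g(\rho)\le1\quad\Longleftrightarrow\quad k<\alpha\ \text{ and }\ 1/E\le\Psi(k).
\]
The same equivalence holds with both weak inequalities made strict.

As $\rho$ runs over $[0,1)$, the variable $k$ runs over $(q,\sqrt q]$. This range is described by $1-k<E\le1-k^2$. Its first inequality already follows from $1/E\le\Psi(k)$, because $\Psi(k)<1/(1-k)$. Hence $g\le1$ somewhere if and only if
\begin{equation}\label{eq:criterion}
\frac1{1-k^2}\le\frac1E\le\Psi(k)\qquad\text{for some }0<k<\min\{1,\alpha\}.
\end{equation}
The outer inequality $(1-k^2)\Psi(k)\ge1$ reads
\[
k^3+k^2-1\ge\frac{k(1-k)^2(1+k)}{\alpha-k}.
\]
Together with $k<\alpha$, it is equivalent to $k>w_0$ and $A(k)\le\alpha$. In particular, \eqref{eq:criterion} never holds when $\alpha<\alpha_c$.

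Let $\alpha>\alpha_c$. For $k>w_0$, the difference $A(k)-\alpha$ has the sign of $2k^4-\alpha k^3-(1+\alpha)k^2+\alpha$. This quartic is positive at $0$ and at infinity, and it takes a negative value. By Descartes' rule of signs, it has exactly two positive roots, both simple. So $\mathcal W$ is a nonempty open interval, and $\{A\le\alpha\}$ is its closure in $(w_0,1)$. Thus \eqref{eq:criterion} implies $E\in[E_-,E_+]$. Conversely, the nonempty intervals $(1/\Psi(k),1-k^2)$ move continuously with $k\in\mathcal W$, so their union is $(E_-,E_+)$. For $E$ in this union, $g<1$ somewhere.

If $\alpha\ge1$, then $\mathcal W$ extends to $1$ because $A(1)=A'(1)=1$. Since $\Psi(k)\to\infty$ as $k\uparrow1$, we get $E_-=0$. If $\alpha<1$, then $1/\Psi(k)>(1-k)/k^2>(1-\alpha)/\alpha^2$ on $\mathcal W$. Hence $E_->1-\alpha$ and $\Delta_->0$.

In case (i) we have $g>1$ on $[0,1)$, so $r(1,\rho)<E$ for every $\rho<1$. Uniform convergence on $[0,t_0]$ and \eqref{eq:slope} yield
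\begin{equation}\label{eq:global}
R(m_1,t)\le\Rs-cp(1-t^2),\qquad 0\le t\le1 .
\end{equation}
Hence $\Rm\le\Rs$, and Lemma~\ref{lem:decision} gives the conclusion. In case (ii), $r(1,\rho)>E$ for some $\rho$, and the claim follows from \eqref{eq:first}.
\end{proof}

\section{The Least Favorable Prior at All Temperatures}

This section proves Theorem~\ref{thm:prior}, except for the genericity of regular pairs, which is shown in Appendix~\ref{app:aux}.

It suffices to prove the assertions along a further subsequence of any given subsequence. For \eqref{eq:gap}, we start from a subsequence that realizes $\limsup p^{-1}\log(\Rm-\Rs)$. By compactness, we may assume that $\supp\nu_p$ converges in the Hausdorff metric to a compact set $K$. We may also assume that $\nu_p$ satisfies a large deviation principle at speed $p$ \cite[Lemma~4.1.23]{DZ}. Its rate function $I$ is lower semicontinuous, has minimum zero, and is infinite outside $K$.

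\subsection{Limiting Radii and Weights}

The posterior law of the energy is $\nu_p(ds\mid X,Y)\propto Z_s\,\nu_p(ds)$, and $m_*=\int m_s\,\nu_p(ds\mid X,Y)$. Define the nonempty compact set
\[
M(\rho):=\operatorname*{arg\,max}_{s\in[0,1]}\{\ell(s,\rho)-I(s)\}\subset K .
\]
Let $U\supset M(\rho)$ be open in $[0,1]$. The supremum of $\ell(\cdot,\rho)-I$ over $U^c$ is strictly below its maximum. Varadhan's lemma \cite[Section~4.3]{DZ}, Lemma~\ref{lem:mismatch}(c), and uniform continuity of $\ell$ then give a neighborhood $J$ of $\sqrt\rho$ such that
\begin{equation}\label{eq:conc}
\sup_{t\in J}\nu_p(U^c\mid X,Y_t)\le e^{-cp}\qquad\text{w.o.p.}
\end{equation}

\begin{lem}\label{lem:M}
\leavevmode
\begin{enumerate}
\item[(a)] If $\rho<\rho'$, then $\max M(\rho)\le\min M(\rho')$.
\item[(b)] If $M(\rho)=\{s\}$, then $r(s,\rho)\le E$.
\item[(c)] If $\rho\in K$, then $r(s,\rho)\ge E$ for some $s\in M(\rho)$.
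\item[(d)] $M(\rho)\subset[\rho,1]$ for every $\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $s<s'$, the difference $\ell(s,\rho)-\ell(s',\rho)$ is strictly decreasing in $\rho$, because $\lambda(v,\rho)$ is strictly increasing in $\rho$. If $s'\in M(\rho)$ and $s\in M(\rho')$, this difference would be at most $I(s)-I(s')$ at $\rho$ and at least $I(s)-I(s')$ at $\rho'$. That is impossible.

(b) If $s>0$, then w.o.p.\ $\|m_v-m_s\|\le C\sqrt p\,|v-s|$ for $v$ near $s$. If $s=0$, we use $\|m_v\|\le\sqrt{pv}$ instead. In both cases \eqref{eq:conc} gives $\EE_{\sqrt\rho}\|m_*-m_s\|^2=o(p)$. Hence $r(s,\rho)=\lim R(m_*,\sqrt\rho)/p\le E$, by \eqref{eq:first}.

(c) Choose $t_p^2\in\supp\nu_p$ converging to $\rho$. By Lemma~\ref{lem:decision} and Jensen's inequality,
\[
\Rm=R(m_*,t_p)\le\EE_{t_p}\int\|m_s-t_pu\|^2\,\nu_p(ds\mid X,Y).
\]
Divide by $p$ and apply \eqref{eq:first}, \eqref{eq:conc}, and Lemma~\ref{lem:mismatch}(c). This gives $E\le\max_{s\in M(\rho)}r(s,\rho)$.

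(d) Suppose that $s\in M(\rho)$ and $s<\rho$. By Lemma~\ref{lem:g}(a) and continuity, there is $\eta>0$ such that $r(v',v)<E$ whenever $v\le s$ and $|v'-v|<\eta$. By (a), $\max M(s)\le s$. Since $s\in K$, part (c) gives $s'\in M(s)$ with $s'\le s-\eta$. The same argument applies to the pair $(s',s)$, with the same $\eta$. Iterating produces points of $[0,1]$ that decrease by at least $\eta$ forever, a contradiction.
\end{proof}

By part (d), $M(1)=\{1\}$, so $1\in K$. Parts (c) and (d) and Lemma~\ref{lem:g}(b) give
\begin{equation}\label{eq:parent}
g(\rho)\le\max M(\rho)\qquad\text{for }\rho\in K\setminus\{1\}.
\end{equation}
In particular such points satisfy $\rho\le1-E^2/q$, so $1$ is isolated in $K$.

\begin{lem}\label{lem:K}
If $(\alpha,\Delta)$ is regular, then $K=\{\rho_0,\dots,\rho_N\}$ and $I(\rho_j)=d_1+\dots+d_j$. Moreover, $M(\rho_j)=\{\rho_j,\rho_{j-1}\}$ for $j\ge1$.
\end{lem}

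\begin{proof}
We show by induction on $j$ that
\[
K\cap[\rho_j,1]=\{\rho_0,\dots,\rho_j\},\qquad \max M(\rho)\le\rho_j\quad\text{for all }\rho<\rho_j .
\]
This holds for $j=0$. Assume it for $j$. By \eqref{eq:parent}, every $\rho\in K$ below $\rho_j$ satisfies $g(\rho)\le\rho_j$. If $j=N$, there is no such point, and $M=\{\rho_N\}$ on $[0,\rho_N)$. If $j<N$, every such point is at most $\rho_{j+1}$, so Lemma~\ref{lem:M}(d) gives $M=\{\rho_j\}$ on $(\rho_{j+1},\rho_j)$.

Let $j<N$, and suppose that $\rho_j\in M(\rho)$ for some $\rho<\rho_{j+1}$. Then $M=\{\rho_j\}$ on $(\rho,\rho_{j+1})$ by Lemma~\ref{lem:M}(a). Lemmas~\ref{lem:M}(b) and \ref{lem:g}(b) give $g\ge\rho_j$ on that interval. This contradicts $g(\rho_{j+1})=\rho_j$ and $g'(\rho_{j+1})>0$. Hence $M(\rho)\subset K\cap[\rho,\rho_{j+1}]$ for every $\rho<\rho_{j+1}$. Since $\rho_{j+1}>0$, we may let $\rho\uparrow\rho_{j+1}$ and conclude that $\rho_{j+1}\in K$. This completes the induction.

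For $j\ge1$, the set $M$ equals $\{\rho_{j-1}\}$ just above $\rho_j$ and $\{\rho_j\}$ just below it. By continuity of $\ell$, both points lie in $M(\rho_j)$. By Lemma~\ref{lem:M}(a), no other point does. Thus
\[
I(\rho_j)-I(\rho_{j-1})=\ell(\rho_j,\rho_j)-\ell(\rho_{j-1},\rho_j)=d_j>0 .
\]
Since $\min I=0$, it follows that $I(1)=0$.
\end{proof}

\subsection{One Sphere in Each Cluster}

Call the points of $\supp\nu_p$ in a small fixed neighborhood of $\rho_j$ the $j$th \emph{cluster}. To count them, we need to compare derivatives of risks. If $a$ and $a'$ take values in the ball of radius $\sqrt p$, then
\begin{equation}\label{eq:compare}
\bigl|\partial_t^i\{R(a,t)-R(a',t)\}\bigr|\le Cp^{(i+1)/2}\bigl(\EE_t\|a-a'\|^2\bigr)^{1/2},\qquad i=0,1,2 .
\end{equation}
Indeed, for fixed data the difference of the losses is $\langle a-a',a+a'-2tu\rangle$. It is affine in $t$, with value and slope at most $4\sqrt p\,\|a-a'\|$ in absolute value. Differentiating the Gaussian density of $Y_t$ given $X$ once or twice produces the factors $\zeta:=\langle Xu,W\rangle/\Delta$ and $\zeta^2-\|Xu\|^2/\Delta$. Their $L^2$ norms are $O(\sqrt p)$ and $O(p)$, so \eqref{eq:compare} follows from the Cauchy--Schwarz inequality.

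\begin{lem}[The outer cluster]\label{lem:outer}
For every $(\alpha,\Delta)$ and all large $p$, the zeroth cluster is $\{1\}$, and
\begin{equation}\label{eq:gapidentity}
\Rm-\Rs=\EE_1\|m_*-m_1\|^2\le e^{-cp}.
\end{equation}
\end{lem}

\begin{proof}
Let $\rho=t^2$ be the smallest point of the cluster. Since $1$ is isolated in $K$, we have $\rho\to1$. By \eqref{eq:conc} and Lemma~\ref{lem:mismatch}(b),
\begin{equation}\label{eq:near}
\EE_t\|m_*-m_v\|^2\le Cp(1-\rho)^2+e^{-cp},\qquad v\in\{\rho,1\}.
\end{equation}
Identity \eqref{eq:pyth} shows that $R(m_\rho,t)\le R(m_1,t)$. Applying it also to $m_*$, and using \eqref{eq:slope}, we get
\[
\Rs\le\Rm=R(m_*,t)\le\Rs-cp(1-\rho)+Cp(1-\rho)^2+e^{-cp}.
\]
Thus $1-\rho$ is exponentially small, and so is the right side of \eqref{eq:near}. Now \eqref{eq:compare} and \eqref{eq:slope} give $\partial_tR(m_*,t)>0$. Since $t$ maximizes $R(m_*,\cdot)$ on $[0,1]$, we must have $t=1$. Then \eqref{eq:pyth} and \eqref{eq:near} give \eqref{eq:gapidentity}.
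\end{proof}

An inner cluster needs a different argument, because it sits where the posterior switches from one sphere to the next.

\begin{lem}[The inner clusters]\label{lem:inner}
If $(\alpha,\Delta)$ is regular, then every cluster is a single point for all large $p$.
\end{lem}

\begin{proof}
We use induction on $j\ge1$. Suppose that cluster $j-1$ is a single point $s=s_p$, and let $\mathcal C$ be cluster $j$. Let $m_{\mathcal C}$ be the posterior mean given that the energy lies in $\mathcal C$. Define
\[
T:=\log\frac{\int_{\mathcal C}Z_v\,\nu_p(dv)}{Z_s\,\nu_p(\{s\})},\qquad
\theta:=\frac{e^T}{1+e^T},\qquad \Theta(t):=\EE_t\theta ,
\]
and write $T_t:=T(X,Y_t)$. Below, $J$ is a sufficiently small fixed compact interval centered at $\sqrt{\rho_j}$.

\medskip\noindent\textit{Reduction to the gain from switching.}
We have $r(\rho_{j-1},\rho_j)=E>r(\rho_j,\rho_j)$. By Lemma~\ref{lem:mismatch}(c) and Jensen's inequality, there are $c_0,C_0>0$ such that w.o.p., for all $t\in J$, the data $(X,Y_t)$ belong to
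\[
\mathcal G:=\bigl\{(X,y):\|X\|_{\mathrm{op}}\le C_0,\ \ \|m_s-t'u\|^2-\|m_{\mathcal C}-t'u\|^2\ge c_0p\ \text{ for all }t'\in J\bigr\}.
\]
Here we used that the displayed difference is $4p$-Lipschitz in $t'$. The set $\mathcal G$ does not depend on $t$. Put
\[
\tilde m:=m_s+\mathbf 1_{\mathcal G}\,\theta\,(m_{\mathcal C}-m_s),\qquad
\Gamma(t):=R(m_s,t)-R(\tilde m,t).
\]
Since $M(\rho_j)=\{\rho_j,\rho_{j-1}\}$, estimate \eqref{eq:conc} gives $\EE_t\|m_*-\tilde m\|^2\le e^{-cp}$ on $J$. By \eqref{eq:compare},
\begin{equation}\label{eq:decomp}
R(m_*,\cdot)=R(m_s,\cdot)-\Gamma+O(e^{-cp})\qquad\text{in }C^2(J).
\end{equation}
Differentiating $r(g(\rho),\rho)=E$ gives $\partial_\rho r=-g'(\rho_j)\,\partial_sr<0$ at $(\rho_{j-1},\rho_j)$. So Lemma~\ref{lem:mismatch}(d) yields
\begin{equation}\label{eq:parentrisk}
\partial_tR(m_s,t)\le-cp,\qquad |\partial_t^2R(m_s,t)|\le Cp,\qquad t\in J .
\end{equation}

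\medskip\noindent\textit{Semiconvexity of $\log\Gamma$.}
For fixed $(X,y)\in\mathcal G$, the function $F(t):=\|m_s-tu\|^2-\|\tilde m-tu\|^2$ is affine. Convexity of the loss gives $F\ge c_0p\theta$ on $J$, and clearly $F+|F'|\le Cp\theta$. Consequently
\begin{equation}\label{eq:GammaTheta}
c_0p\,(\Theta-e^{-cp})\le\Gamma\le Cp\,\Theta\qquad\text{on }J .
\end{equation}
Also $(\log F)''=-(F'/F)^2\ge-C$. The log-density of $Y_t$ at $y$, given $X$, has second $t$-derivative $-\|Xu\|^2/\Delta\ge-Cp$. Hence, for a constant $C_1$, the function $e^{C_1pt^2/2}\Gamma(t)$ is an integral over $\mathcal G$ of log-convex functions of $t$. By H\"older's inequality it is log-convex, which means that
\begin{equation}\label{eq:semiconvex}
(\log\Gamma)''\ge-C_1p\qquad\text{on }J .
\end{equation}

\medskip\noindent\textit{Decay of the switching probability.}
Direct differentiation gives $\partial_tT_t=\langle Su,m_{\mathcal C}-m_s\rangle/\Delta$. The right side of \eqref{eq:overlap} is strictly increasing in $s$ when $t>0$. So there is an event $\Omega$ of overwhelming probability on which
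\begin{equation}\label{eq:monotone}
\partial_tT_t\le-c_1p\ \text{ for all }t\in J,\qquad \|X\|_{\mathrm{op}}\le C,\qquad\|W\|\le C\sqrt p .
\end{equation}
Regard $T_t$ as a function of the standard Gaussian vector $\xi:=(\sqrt n\,X,W/\sqrt\Delta)$. On the unit neighborhood of $\Omega$, the gradient of $\|X(tu-b)+W\|^2$ in $\xi$ is $O(\sqrt p)$, uniformly over $\|b\|^2\le p$. Hence $\|\nabla_\xi T_t\|\le C_2\sqrt p$ there.

Set $h:=(C_2+1)/(c_1\sqrt p)$, and let $t,t+h\in J$. If $\xi\in\Omega$ and $T_{t+h}(\xi)>-\sqrt p$, then $T_t(\xi)>C_2\sqrt p$. So $T_t>0$ on the unit ball around $\xi$.

The Gaussian isoperimetric inequality \cite{Borell} states that the unit neighborhood of a set of measure $\Phi(x)$ has measure at least $\Phi(x+1)$, where $\Phi$ is the standard normal distribution function. Apply it to $\Omega\cap\{T_{t+h}>-\sqrt p\}$, and note that $\PP(T_t>0)\le2\Theta(t)$. Whenever $\Theta(t)<1/2$, we obtain
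\begin{equation}\label{eq:iso}
\Theta(t+h)\le\Phi\bigl(\Phi^{-1}(2\Theta(t))-1\bigr)+2e^{-\sqrt p}.
\end{equation}

\medskip\noindent\textit{Exclusion of a second point.}
Suppose that $\mathcal C$ contains two points $t_-^2<t_+^2$ for infinitely many $p$. Both $t_-$ and $t_+$ maximize the smooth function $R(m_*,\cdot)$. So there is $t_*\in(t_-,t_+)$ with
\begin{equation}\label{eq:min}
\partial_tR(m_*,t_*)=0,\qquad\partial_t^2R(m_*,t_*)\ge0 .
\end{equation}
All three points converge to $\sqrt{\rho_j}$.

Both $R(m_*,t_-)$ and $R(m_s,t_-)$ equal $pE+o(p)$. By \eqref{eq:decomp} and \eqref{eq:GammaTheta}, $\Theta(t_-)\to0$, and then $\Theta(t_*)\to0$ by \eqref{eq:monotone}. On the other hand, \eqref{eq:decomp}, \eqref{eq:parentrisk}, and \eqref{eq:min} give $\Gamma'(t_*)\le-cp$. Since $\EE_t\|\tilde m-m_s\|^2\le4p\,\Theta(t)$, estimate \eqref{eq:compare} forces $\Theta(t_*)\ge c/p$.

Because $\Phi(x-1)/\Phi(x)\to0$ as $x\to-\infty$, inequality \eqref{eq:iso} now gives $\Theta(t_*+h)/\Theta(t_*)\to0$. By \eqref{eq:GammaTheta}, the same holds for $\Gamma$. Taylor's theorem and \eqref{eq:semiconvex} yield
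\[
h\,(\log\Gamma)'(t_*)\le\log\frac{\Gamma(t_*+h)}{\Gamma(t_*)}+\frac{C_1ph^2}2\longrightarrow-\infty .
\]
Thus $|(\log\Gamma)'(t_*)|/\sqrt p\to\infty$. Using \eqref{eq:semiconvex} once more, we find at $t_*$ that
\[
\Gamma''=\Gamma\bigl\{((\log\Gamma)')^2+(\log\Gamma)''\bigr\}
\ge\tfrac12|\Gamma'|\,|(\log\Gamma)'|\ge p^{3/2}.
\]
By \eqref{eq:decomp} and \eqref{eq:parentrisk}, $\partial_t^2R(m_*,t_*)\le Cp-p^{3/2}<0$. This contradicts \eqref{eq:min}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
Lemma~\ref{lem:outer} gives \eqref{eq:gap}. At a regular pair, Lemmas~\ref{lem:K}--\ref{lem:inner} give the number of spheres and their radii. Since $K$ is finite, the large deviation principle gives $-p^{-1}\log\omega_{j,p}\to I(\rho_j)$.

It remains to prove \eqref{eq:exponent}. Put $D:=\|m_*-m_1\|^2$, so that $\Rm-\Rs=\EE_1D$. The statistics $D$ and $Z_s/Z_1$ are invariant, and $Z_s/Z_1$ is the likelihood ratio between the models with priors $\pi_s$ and $\pi_1$. Therefore
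\[
\EE_1D\le4p\,\EE_1\sum_{j\ge1}\frac{\omega_{j,p}Z_{\rho_{j,p}}}{\omega_{0,p}Z_1}
=4p\,\frac{1-\omega_{0,p}}{\omega_{0,p}}=e^{-pd_1+o(p)} .
\]
For the lower bound, fix $\rho$ slightly below $\rho_1$. Regularity gives $g(\rho)<1$, so $r(1,\rho)>E$. By \eqref{eq:first}, and by \eqref{eq:compare} with $i=0$, we have $\EE_{\sqrt\rho}D\ge c_\rho p$. Since $D\le4p$, Lemma~\ref{lem:mismatch}(c) gives
\[
\EE_1D=\EE_{\sqrt\rho}\bigl[D\,Z_1/Z_\rho\bigr]\ge e^{-p\ell(\rho,\rho)-o(p)}.
\]
Finally, let $\rho\uparrow\rho_1$ and use $\ell(\rho_1,\rho_1)=d_1$.
\end{proof}

\begin{rem}
For fixed $\alpha>1$, the number of spheres is asymptotically the reciprocal of the normalized minimax risk: $NE\to1$ as $\Delta\downarrow0$. Indeed, $1-k\le E$, so the last factor in \eqref{eq:g} is $2+O(E)$. With $z_j:=\sqrt{q(1-\rho_j)}$, the recursion becomes $z_j^2-z_{j-1}^2=Ez_j(2+O(E))$. The increments of $z_j$ are therefore of order $E$, and then $z_j-z_{j-1}=E\{1+O(E+1/j)\}$. At termination $\rho_N<g(0)=O(E)$, so $z_N\to1$.
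\end{rem}

\section{TAP Maximizers and the Minimax Risk}

This section proves Theorem~\ref{thm:tap}. By Lemma~\ref{lem:mismatch}(b), $m_1$ is essentially a ridge estimator with the random penalty $\hat\lambda$. The TAP maximizer follows the fluctuations of this penalty, whereas a fixed penalty cannot.

Let $G_p$ be the transform $G$ at aspect ratio $\alpha_p$. For a compact interval $\Lambda\subset(0,\infty)$, we use the standard estimate
\begin{equation}\label{eq:resolvent}
\varepsilon_p:=\sup_{\lambda\in\Lambda}\Bigl|\frac1p\Tr(S+\lambda)^{-1}-G_p(\lambda)\Bigr|\simeq0,
\qquad \EE\varepsilon_p^2\le Cp^{-2}.
\end{equation}
A short proof appears in Appendix~\ref{app:aux}.

\begin{lem}\label{lem:tap}
Under the hypothesis of Theorem~\ref{thm:phase}(i), the TAP maximizer is unique w.o.p., and $\EE_t\|\aT-m_1\|^2\le C/p$ uniformly in $t\in[0,1]$.
\end{lem}

\begin{proof}
Here $g>1$ on $[0,1)$, so Lemma~\ref{lem:g}(b) and $\lambda(1,1)=\Delta$ show that $\lambda(1,\rho)>0$ on $[0,1]$. Choose $\Lambda\subset(0,\infty)$ containing these values in its interior. The function $\|a_\lambda\|^2/p+\Delta G_p(\lambda)$ is within $\Delta\varepsilon_p$ of $\hat\sigma$. By Lemma~\ref{lem:mismatch}(a), w.o.p.\ it equals one at some $\lambda_*\in\Lambda$ with $|\lambda_*-\hat\lambda|\le C\varepsilon_p$.

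We apply the ridge domination of \cite{YL,LY} at the penalty $\lambda_*$. Write
\begin{gather*}
f_{\mathrm{TAP}}(a)=-\frac{\|Y-Xa\|^2+\lambda_*\|a\|^2}{2\Delta p}+\psi\Bigl(1-\frac{\|a\|^2}p\Bigr),\\
\psi(v):=\frac{\lambda_*(1-v)}{2\Delta}-\frac{\alpha_p}2\log\Bigl(1+\frac v{\alpha_p\Delta}\Bigr)+\frac12\log v .
\end{gather*}
The first term is uniquely maximized at $a_{\lambda_*}$. The function
\[
2v\psi'(v)=1-\frac{\lambda_*v}{\Delta}-\frac{\alpha_pv}{\alpha_p\Delta+v}
\]
is strictly decreasing. By \eqref{eq:MP}, it vanishes at $v=\Delta G_p(\lambda_*)=1-\|a_{\lambda_*}\|^2/p$. So $a_{\lambda_*}$ also maximizes the second term, and $\aT=a_{\lambda_*}$. Hence, w.o.p.,
\[
\|\aT-m_1\|\le C\sqrt p\,\varepsilon_p+Cp^{-1/2}.
\]
Both estimators always have norm at most $\sqrt p$, so \eqref{eq:resolvent} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tap}]
For the upper bound, replace $\aT$ by zero when the maximizer is not unique. This makes it equivariant and changes its risk by an exponentially small amount, uniformly in $\beta$. Let $\rho=t^2$. For every $t\in[0,1]$,
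\[
\EE_t\|m_1-m_\rho\|^2\le Cp(1-\rho)^2+e^{-cp}.
\]
This follows from Lemma~\ref{lem:mismatch}(b) if $\rho\ge1/2$, and is trivial otherwise. By \eqref{eq:pyth}, Lemma~\ref{lem:tap}, and the Cauchy--Schwarz inequality,
\[
R(\aT,t)-R(m_1,t)=\EE_t\|\aT-m_\rho\|^2-\EE_t\|m_1-m_\rho\|^2\le\frac Cp+C(1-\rho).
\]
Adding \eqref{eq:global} gives $R(\aT,t)\le\Rs+C/p$.

For the lower bound, take $s=t=1$. By \eqref{eq:pyth} and \eqref{eq:gap}, it suffices to show that $\EE_1\|a_\Delta-m_1\|^2\ge c$. We have $\hat\lambda\simeq\Delta$ and $\|a_\Delta\|^2/p\simeq q>0$. The resolvent identity and Lemma~\ref{lem:mismatch}(a) give, w.o.p.,
\[
\|a_\Delta-a_{\hat\lambda}\|=|\hat\lambda-\Delta|\,\|(S+\hat\lambda)^{-1}a_\Delta\|\ge c\sqrt p\,|\hat\sigma(\Delta,1)-1| .
\]
Given $X$, the variable $\hat\sigma(\Delta,1)$ is a quadratic polynomial in $W$. Its conditional variance is at least $2\Delta^2p^{-2}\Tr\{S^2(S+\Delta)^{-4}\}$, whose mean is at least $c/p$. Its fourth moment is bounded, so the exceptional event is negligible. Thus $\|a_\Delta-a_{\hat\lambda}\|^2$, restricted to the event of overwhelming probability, has mean at least $c$. Since $\|m_1-a_{\hat\lambda}\|\le Cp^{-1/2}$ on that event, the claim follows.
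\end{proof}

\appendix

\section{Auxiliary Facts for the Minimax Problem}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:decision}]
Projection onto the ball does not increase the loss, so we may take the action space to be compact. The parameter space is compact, the loss is continuous and convex in the action, and the law of the data is continuous in $\beta$ in total variation. Under these conditions, Wald's minimax theorem \cite{Wald} provides a least favorable prior and a minimax estimator. Every minimax estimator is then Bayes for every least favorable prior. All the laws of the data are mutually absolutely continuous, so that estimator equals the posterior mean almost everywhere.

In particular, two least favorable priors have the same posterior mean $m$. The marginal density of $Y$ given $X$ has logarithmic gradient $(Xm-Y)/\Delta$, so it is the same under both priors. By deconvolution, $X\beta$ has the same law under both priors for almost every $X$. Considering the first row of $X$, we see that their characteristic functions agree almost everywhere. Hence the priors coincide.

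A rotation of a least favorable prior is least favorable, so the unique one is rotationally invariant. Its posterior mean is equivariant. The continuous function $R(m_*,\sqrt s)$ is at most $\Rm$ and has $\nu_p$-mean $\Rm$, so it equals $\Rm$ on $\supp\nu_p$.
\end{proof}

\begin{proof}[Proof that almost every pair is regular]
The change of variables $(\alpha,\Delta)\mapsto(\alpha,E)$ is a diffeomorphism. By Fubini's theorem, we may fix $E$ and vary $\alpha\in(q,\infty)$. In \eqref{eq:g}, the variables $z$ and $k$ then do not depend on $\alpha$. So $g$ is nonincreasing in $\alpha$, and $\partial_\alpha g<0$ wherever $g$ is finite.

By induction in \eqref{eq:rec}, each $\rho_j(\alpha)$ is defined on a possibly empty half-line and is nondecreasing there. Almost every $\alpha$ is not an endpoint of these half-lines and is a point of differentiability of each $\rho_j$ defined at it. At such a point, differentiating $g(\rho_j)=\rho_{j-1}$ gives
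\[
g'(\rho_j)\,\frac{d\rho_j}{d\alpha}=\frac{d\rho_{j-1}}{d\alpha}-\partial_\alpha g(\rho_j)>0 .
\]
Both factors on the left are therefore positive. Since $\rho_j\ge0$ nearby, its positive derivative also forces $\rho_j>0$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:resolvent}]
The first assertion follows from the concentration of linear spectral statistics recalled in Appendix~\ref{app:cond}. Let $H(\lambda):=p^{-1}\Tr(S+\lambda)^{-1}$. The Gaussian Poincar\'e inequality gives
\[
\operatorname{Var}\Tr f(S)\le\frac4n\,\EE\Tr\{Sf'(S)^2\}.
\]
So $H$ and $H'$ have variance $O(p^{-2})$ on $\Lambda$. Integrating $H'-\EE H'$ shows that $\EE\sup_\Lambda|H-\EE H|^2=O(p^{-2})$.

Gaussian integration by parts in $\EE\Tr\{S(S+\lambda)^{-1}\}$ gives
\[
\EE(1-\lambda H)=\EE H-\alpha_p^{-1}\EE\{(1-\lambda H)H\}-(np)^{-1}\EE\Tr\{S(S+\lambda)^{-2}\}.
\]
Hence $x=\EE H$ satisfies $1-\lambda x-\alpha_px/(\alpha_p+x)=O(p^{-1})$. The left side has derivative at most $-\lambda$ in $x>0$ and vanishes at $x=G_p(\lambda)$. Therefore $\EE H=G_p+O(p^{-1})$ uniformly on $\Lambda$.
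\end{proof}

\section{Gaussian Conditioning with a Moving Penalty}\label{app:cond}

The next lemma refines the Fourier argument of \cite[Appendix~C]{LY}. It gains a factor $p^{-1/2}$ in the mean and adds control of derivatives.

\begin{lem}\label{lem:cond}
Let $V\sim N(a,\Sigma)$ in $\mathbb R^p$, where $\Sigma=\operatorname{diag}(c_1,\dots,c_p)$ with $0<c_-\le c_j\le L$, and $\|a\|\le L\sqrt p$. Let $f$ be the density of $U:=\|V\|^2-\EE\|V\|^2$, and put $e:=\EE[V\mid U=0]-a$. Then
\[
\|e\|\le Cp^{-1/2},\qquad |f'(0)/f(0)|\le Cp^{-1/2}.
\]
Suppose also that $a$ and the $c_j$ depend smoothly on parameters, with first and second derivatives bounded by $L\sqrt p$ and $L$ respectively. Then the first and second derivatives of $e$ have norm at most $C$. The constants depend only on $c_-$ and $L$.
\end{lem}

\begin{proof}
We take three facts from \cite[Appendix~C]{LY}. First, $f(0)\ge cp^{-1/2}$. Second, the characteristic function of $U$ satisfies
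\[
\log\varphi(\tau)=\sum_j\Bigl\{-\frac12\log(1-2i\tau c_j)-i\tau c_j-\frac{2\tau^2c_ja_j^2}{1-2i\tau c_j}\Bigr\},
\qquad|\varphi(\tau)|\le(1+4c_-^2\tau^2)^{-p/4}.
\]
Third,
\begin{equation}\label{eq:fourier}
e=\frac{\int\varphi(\tau)b(\tau)\,d\tau}{\int\varphi(\tau)\,d\tau},\qquad b(\tau):=2i\tau\Sigma(I-2i\tau\Sigma)^{-1}a ,
\end{equation}
where the denominator equals $2\pi f(0)$.

The bound on $|\varphi|$ gives $\int|\tau|^l|\varphi|\,d\tau\le C_lp^{-(l+1)/2}$ for each fixed $l$. In particular $|f'(0)|\le C/p$.

For all real $\tau$, the explicit formulas give
\[
|\operatorname{Im}\log\varphi|\le Cp|\tau|^3,\qquad\|\operatorname{Re}b\|\le C\sqrt p\,\tau^2,\qquad\|\operatorname{Im}b\|\le C\sqrt p\,|\tau| .
\]
So $\|\operatorname{Re}(\varphi b)\|\le C|\varphi|(\sqrt p\,\tau^2+p^{3/2}\tau^4)$. The numerator in \eqref{eq:fourier} is real, so its norm is $O(p^{-1})$. This bounds $\|e\|$.

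The $c_j$-derivative of $-\frac12\log(1-2i\tau c_j)-i\tau c_j$ is $-2\tau^2c_j/(1-2i\tau c_j)$. Also $|\tau/(1-2i\tau c_j)|\le1/(2c_-)$. Hence the first and second parameter derivatives of $\log\varphi$ are $O(p\tau^2)$, and those of $b$ are $O(\sqrt p\,|\tau|)$. Both integrals in \eqref{eq:fourier}, and their first and second derivatives, are therefore $O(p^{-1/2})$. The quotient rule finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mismatch}]
\textit{Part (a).} Let $x_+:=(1+\alpha^{-1/2})^2$. For every $\varepsilon>0$, w.o.p.\ the spectrum of $S$ lies in $[x_--\varepsilon,x_++\varepsilon]$ \cite{DS}. For smooth compactly supported $f$, we have $p^{-1}\Tr f(S)\simeq\int f\,d\mu$ \cite{GZ}. The law of $S$ is invariant under orthogonal conjugation, so concentration on the sphere applies to $u^\top f(S)u$ given the spectrum. Tail bounds for Gaussian linear and quadratic forms apply to $W$ given $X$. Together these give
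\[
\frac{u^\top f(S)u}p\simeq\int f\,d\mu,\qquad
\frac{u^\top f(S)X^\top W}p\simeq0,\qquad
\frac{W^\top Xf(S)X^\top W}p\simeq\Delta\int xf\,d\mu .
\]
Now insert $a_\lambda=(S+\lambda)^{-1}(tSu+X^\top W)$, cutting off the relevant rational functions away from $[x_-,x_+]$. We obtain $\hat\sigma\simeq\sigma$ and
\begin{equation}\label{eq:ridge}
\frac{\|a_\lambda-tu\|^2}p\simeq\int\frac{t^2\lambda^2+\Delta x}{(x+\lambda)^2}\,d\mu,\qquad
\frac{\langle Su,a_\lambda\rangle}p\simeq t\int\frac{x^2}{x+\lambda}\,d\mu .
\end{equation}
W.o.p., $cI\preceq S+\lambda\preceq CI$ on $\Lambda$ and $\|W\|\le C\sqrt p$. On this event, each fixed-order derivative in $(\lambda,t)$ is $O(\sqrt p)$ for $a_\lambda$ and $O(1)$ for $\hat\sigma$. A finite net therefore makes the limits uniform. Also $-\partial_\lambda\hat\sigma\ge\Delta p^{-1}\Tr(S+\lambda)^{-2}\ge c$.

\medskip\noindent\textit{Part (b).} Choose $\Lambda$ to contain in its interior all values $\lambda(s,\rho)$ with $s\in[\delta,1]$ and $\rho\in[0,1]$. By (a), w.o.p.\ there is a unique solution $\hat\lambda\in\Lambda$, and $\hat\lambda\simeq\lambda(s,t^2)$. Its first two derivatives in $(s,t)$ are bounded, by implicit differentiation.

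The Gaussian law $N(a_\lambda,\Delta(S+\lambda)^{-1})$ has density proportional to
\[
\exp\bigl\{-(\|Y-Xb\|^2+\lambda\|b\|^2)/(2\Delta)\bigr\}.
\]
Conditioned on $\|b\|^2=ps$, it is the posterior under $\pi_s$. At $\lambda=\hat\lambda$, its mean squared norm is exactly $ps$. We apply Lemma~\ref{lem:cond} in an eigenbasis of $S$, which does not depend on $(s,t)$. This gives $m_s=a_{\hat\lambda}+e$ and the stated bounds. Then \eqref{eq:overlap} follows from \eqref{eq:ridge}.

\medskip\noindent\textit{Part (c).} For $s\ge\delta$, the limit of the loss follows from (b) and \eqref{eq:ridge}. For fixed $\lambda$, the density of $\|b\|^2$ at $ps$ under the Gaussian law above is proportional, as a function of $s$, to $s^{p/2-1}e^{-p\lambda s/(2\Delta)}Z_s$. Take the logarithmic derivative in $s$, and then set $\lambda=\hat\lambda$. The bound on $f'(0)/f(0)$ gives, w.o.p.,
\[
\frac1p\,\partial_s\log Z_s=\frac{\hat\lambda}{2\Delta}-\frac1{2s}+O(p^{-1/2}).
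\]
Integration gives the limit $\ell$ for $s\ge\delta$.

Near $s=0$, we have $\bigl|p^{-1}\|m_s-tu\|^2-t^2\bigr|\le3\sqrt s$, and w.o.p.\ $|\log(Z_s/Z_0)|\le Cp\sqrt s$. The constants here do not depend on $\delta$. Hence both limits extend continuously to $s=0$, and the convergence is uniform on $[0,1]^2$.

\medskip\noindent\textit{Part (d).} By (b), w.o.p.\ the second $t$-derivative of $\|m_s(X,Y_t)-tu\|^2$ is $O(p)$. For arbitrary data, $\partial_t^im_s$ is a joint posterior cumulant of $b$ and $i$ copies of $\langle Su,b\rangle/\Delta$. Its norm is thus at most $Cp^{i+1/2}\|S\|_{\mathrm{op}}^i$ for $i=1,2$. This justifies differentiation under the expectation and shows that the exceptional event contributes an exponentially small amount. So $|\partial_t^2R(m_s,t)|\le Cp$. The normalized loss is bounded, so (c) gives uniform convergence of $p^{-1}R(m_s,t)$. Uniform convergence with bounded second derivatives implies uniform convergence of the first derivatives.
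\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Second edition, Springer, 2010.

\bibitem{BD} L. Barletta and A. Dytso. Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726, 2026.

\bibitem{Berry} J. C. Berry. Minimax estimation of a bounded normal mean vector. \emph{J. Multivariate Anal.} 35 (1990), 130--139.

\bibitem{Bickel} P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9 (1981), 1301--1309.

\bibitem{Borell} C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30 (1975), 207--216.

\bibitem{CS} G. Casella and W. E. Strawderman. Estimating a bounded normal mean. \emph{Ann. Statist.} 9 (1981), 870--878.

\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001, 317--366.

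\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Second edition, Springer, 1998.

\bibitem{Dicker} L. H. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli} 22 (2016), 1--37.

\bibitem{DAPS} A. Dytso, M. Al, H. V. Poor, and S. Shamai. On the capacity of the peak power constrained vector Gaussian channel: an estimation theoretic perspective. \emph{IEEE Trans. Inform. Theory} 65 (2019). arXiv:1804.08524.

\bibitem{GZ} A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. \emph{Electron. Commun. Probab.} 5 (2000), 119--136.

\bibitem{KW} A. Kume and A. T. A. Wood. Saddlepoint approximations for the Bingham and Fisher--Bingham normalising constants. \emph{Biometrika} 92 (2005), 465--476.

\bibitem{LY} J. Liu and Z. Yu. TAP accuracy below the fluctuation scale and universal posterior geometry in spherical linear models. arXiv:2609.20577, 2026.

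\bibitem{MP} \'E. Marchand and F. Perron. On the minimax estimator of a bounded normal mean. \emph{Statist. Probab. Lett.} 58 (2002), 327--333.

\bibitem{Mourtada} J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50 (2022), 2157--2178.

\bibitem{PWX} R. Pathak, M. J. Wainwright, and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52 (2024).

\bibitem{QS} J. Qiu and S. Sen. The TAP free energy for high-dimensional linear regression. \emph{Ann. Appl. Probab.} 33 (2023). arXiv:2203.07539.

\bibitem{Topkis} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26 (1978), 305--321.

\bibitem{Wald} A. Wald. \emph{Statistical Decision Functions}. Wiley, 1950.

\bibitem{YL} Z. Yu and J. Liu. Proof of the TAP free energy for high-dimensional linear regression with spherical priors at all temperatures. arXiv:2506.20768, 2025.

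\end{thebibliography}

\end{document}
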